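\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\N}[1]{[\![\,#1\,]\!]}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\noindent{\bf\Large A sharp observation window for the asymptotic Fisher information matrix in uniformly positive hidden Markov models}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\small {\bf ABSTRACT.}
We study stationary, smoothly parametrised hidden Markov models with $d$ hidden states whose transition density varies by at most a fixed factor. For large $d$, we construct binary models in which $2d+c\sqrt d$ consecutive observations together carry at most $e^{-c\sqrt d}$ times the asymptotic Fisher information per observation. This length is optimal up to the value of $c$. For a fixed finite alphabet, the information added by the $n$-th observation approximates the asymptotic information matrix in relative error, in every direction, once $n$ exceeds $2d+O(\sqrt d)$. For arbitrary observation spaces, $2d+O(d^{9/10})$ observations suffice. The constants do not depend on how close the matrix is to being singular.}

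\bigskip
\noindent{\it AMS classification codes:} {\small Primary 62M09. Secondary 62F12, 62B10.}

\section{Introduction}

In a hidden Markov model, the accuracy of the maximum likelihood estimator is governed by the asymptotic Fisher information matrix $I$. The central limit theorems of \citet{BP}, \citet{BRR} and \citet{DMR} give $I^{-1}$ as the limiting covariance, provided that $I$ is invertible. The matrix $I$ involves the whole past of the observations, so one would like to replace it by the information matrix $I_n$ of $n$ consecutive observations. \citet{Douc} proved, for smooth models with a transition density bounded above and below, that $I$ is non singular exactly when some $I_n$ is. His criterion gives no value of $n$, and it does not compare the sizes of the two matrices.

With $d$ hidden states, the question of rank is one of linear algebra. A derivative of the likelihood is a coefficient of a product of $2d\times 2d$ matrices, so the classical stabilisation argument for probabilistic automata \citep{Paz} allows $n=2d-1$ in the criterion. \citet{Hayashi} studies this local equivalence problem systematically, and \citet{MR} prove non singularity for multinomial models of full rank. Generic models are determined by much shorter windows \citep{HGKD}.

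Less is known about size. Write $J_n=I_n-I_{n-1}$ for the information added by the $n$-th observation. Forgetting of the filter and of its derivative \citep{LM,DMR} makes the \emph{absolute} error $\|J_n-I\|$ exponentially small. \citet{RLMB} and \citet{Riechers} study the transient terms and the excess information $I_n-nI$ of a given process. To approximate $I^{-1}$, however, one needs a small \emph{relative} error in every direction. The window that an absolute bound gives for this grows like the logarithm of $\|I^{-1}\|$, which is unbounded even for $d=2$. The closest uniform comparison we know of is due to \citet{AGN}. They bound the Kullback--Leibler divergence of $n$ observations by a constant times $n$ times that of three observations. Their result concerns two hidden states, a finite alphabet, emission probabilities bounded below and a chain close to independence.

We determine how far the criterion of \citet{Douc} can be made quantitative. Keep his assumptions, with $d$ hidden states and a fixed bound on the ratio between the extreme values of the transition density. For any fixed finite alphabet with at least two letters, the shortest window that guarantees $J_n\succeq I/2$ has length
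\[
2d+\Theta(\sqrt d).
\]
The lower bound comes from a binary example in which the criterion is met at $n=2d-2$, while $I_n/I\le e^{-c\sqrt d}$ up to $n=2d+c\sqrt d$. The upper bound needs no rank or separation condition and no bound on $\|I^{-1}\|$. For unrestricted observation spaces, we prove that the length lies between $2d+c\sqrt d$ and $2d+Cd^{9/10}$. We do not determine the order of the second term in that case.

Section 2 describes the model. Section 3 states the two bounds and proves them with the help of a technical proposition, which is established in Section 4.

\section{Model and assumptions}

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be a stationary hidden Markov model. The chain $(X_t)$ lives on a set $\X$ with $d\ge2$ points. It has transition density $q_\theta$ and invariant density $\pi_\theta$ with respect to a probability measure $\mu$ that charges every point. We write $\av f=\sum_x f(x)\mu(x)$. Given the chain, the $Y_t$ are independent, with densities $g_\theta(\cdot|X_t)$ with respect to a $\sigma$-finite measure $\nu$ on a measurable space $\Y$.

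We fix an interior point $\theta^*$ of the parameter set $\Theta\subset\R^p$, and omit the subscript when $\theta=\theta^*$. The expectation $\E$ and the norm $\|\cdot\|_2$ of a random variable refer to the stationary law at $\theta^*$. We write $Y_s^t=(Y_s,\dots,Y_t)$, and $\bar p_\theta$ for stationary joint or conditional densities. The order on symmetric matrices is denoted by $\preceq$.

\medskip
\noindent\textbf{Assumptions.} A number $\kappa>1$ is fixed throughout.
\begin{itemize}
\item[(\textbf{A1})] $0<\sigma_-\le q_\theta(x,x')\le\sigma_+$ for all $\theta,x,x'$, and $\sigma_+/\sigma_-\le\kappa$.
\item[(\textbf{A2})] The maps $\theta\mapsto q_\theta(x,x')$ and $\theta\mapsto g_\theta(y|x)$ are continuously differentiable near $\theta^*$. For each $x$, the functions $\|\nabla g_\theta(\cdot|x)\|$ have a common $\nu$-integrable majorant there, and $\int\|\nabla g(y|x)\|^2/g(y|x)\,\nu(dy)<\infty$, with $0/0=0$.
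\end{itemize}
For finite $\X$, these follow from the assumptions of \citet{Douc}, for a suitable $\kappa$. Since $\sigma_-\le1\le\sigma_+$, we have $1/\kappa\le q_\theta\le\kappa$. \emph{The letters $C$ and $c$ denote positive constants that depend on $\kappa$ only.} Their values may change from line to line.

\medskip
\noindent\textbf{Information.} Let $I_n$ be the covariance matrix of $\nabla\log\bar p(Y_1^n)$, and $I_0=0$. Under the assumptions of \citet{Douc}, this is also minus the expected Hessian. The conditional scores $\nabla\log\bar p(Y_n|Y_1^{n-1})$ are martingale differences, with covariance $J_n=I_n-I_{n-1}$. The asymptotic information is $I=\lim J_n=\lim I_n/n$. Its existence under (A1)--(A2) is part of Theorem~\ref{thm:upper}.

The emission law enters our bounds only through
\[
\chi=\int\frac{\av{g(y|\cdot)^2}}{\bar g(y)}\,\nu(dy),
\qquad\text{where }\bar g(y)=\av{g(y|\cdot)}.
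\]
Jensen's inequality and the bound $\mu(x)g(y|x)\le\bar g(y)$ give $1\le\chi\le d$. If $\Y$ is finite, we may take $\nu$ to be counting measure, and then $g\le1$ gives $\chi\le|\Y|$. Gaussian emissions of unit variance, with means in an interval of length $L$, have $\chi\le e^{L^2}$ by convexity. We set
\[
\Delta=\min\bigl(\sqrt{\chi d},\ d^{9/10}\bigr)\ \ge\ \sqrt d .
\]

\noindent\textbf{Forgetting.} Put $\rho=1-1/\kappa$. We use the following result \citep[Lemma 1 and Corollary 1]{DMR}. Take two initial laws for $X_1$ under which $y_1^n$ has positive density, where $n\ge1$. The corresponding conditional densities $\phi,\phi'$ of $X_{n+1}$ given $Y_1^n=y_1^n$ take values in $[\sigma_-,\sigma_+]$, and
\begin{equation}\label{eq:forget}
\|\phi-\phi'\|_\infty\le C\rho^n .
\end{equation}
Indeed, given the observations, the hidden chain is Markov with kernels that do not depend on the initial law and satisfy Doeblin's condition with constant $1/\kappa$. The same bound holds for the unconditional densities of $X_{n+1}$.

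\section{Main results}

We first recall the qualitative criterion.

\begin{thm}[\citealp{Douc}, Theorem 3]\label{thm:douc}
Under assumptions (A1)--(A6) of that paper, $I$ is non singular if and only if $I_n$ is non singular for some $n$.
\end{thm}

Our first result limits any quantitative version of it.

\begin{thm}\label{thm:lower}
For every $\kappa>1$ and every $d\ge C$, there is a model with $d$ hidden states, $\Y=\{-1,1\}$ and a scalar parameter, which satisfies (A1)--(A2) and the assumptions of Theorem~\ref{thm:douc}, and for which $I_{2d-2}>0$ but
\[
I_n\le e^{-c\sqrt d}\,I\qquad\text{for all } n\le 2d+c\sqrt d .
\]
\end{thm}

The second shows that, for bounded $\chi$, only the constant in front of $\sqrt d$ in this length can be increased.

\begin{thm}\label{thm:upper}
Assume (A1)--(A2). Then $I=\lim J_n$ exists and, with $n_0=2d+C\Delta$, for all $n\ge1$,
\begin{gather}
\bigl(1-e^{-c(n-n_0)}\bigr)I\ \preceq\ J_n\ \preceq\ \bigl(1+Ce^{-cn}\bigr)I,\label{eq:J}\\
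(n-n_0-C)\,I\ \preceq\ I_n\ \preceq\ (n+C)\,I.\label{eq:I}
\end{gather}
\end{thm}

To compare the two statements, fix $0<\alpha<1$ and $k\ge2$. Consider the least $n$ such that $J_n\succeq\alpha I$ in all models with $d$ states and at most $k$ letters that satisfy (A1)--(A2). For large $d$, it lies between $2d+c\sqrt d$ and $2d+C\sqrt{kd}$. The upper bound becomes $2d+Cd^{9/10}$ when $\Y$ is unrestricted. Also, if $I$ is invertible, then $J_n^{-1}$ gives the asymptotic variance of every linear combination of the parameters to relative error $\epsilon\le1/2$ once $n\ge n_0+C\log(1/\epsilon)$.

The main work is in the following estimate.

\begin{prop}\label{prop:main}
Assume (A1)--(A2), with $\Y$ finite and $p=1$. Then $\Gamma=\sup_nJ_n$ is finite, and there is $\lambda>1$, depending only on $\kappa$, such that for all $n\ge1$,
\[
\bigl|\sqrt{J_{n+1}}-\sqrt{J_n}\bigr|\le e^{C\Delta}\lambda^{2d-n}\sqrt\Gamma .
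\]
\end{prop}

Its proof, in Section 4, follows the effect of one extra past observation on the filter and its derivative. This effect is a vector in a space of dimension $2d-2$. We sort the directions of that space by how visible they are in future observations, and show that each direction accounts for little more than one time step. This is a quantitative form of the stabilisation argument of \citet{Paz}. For powers of a single matrix, bounds on transients in terms of dimension and spectrum are classical; see \citet{SRW} and the references there. Here the matrices are random and do not commute.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Summing \eqref{eq:J}, and using $J_n\succeq0$ for $n\le n_0$, gives \eqref{eq:I}. By restricting the model to lines through $\theta^*$, it suffices to prove convergence and \eqref{eq:J} for $p=1$. We write $\partial$ for the derivative at $\theta^*$.

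Suppose first that $\Y$ is finite. By Proposition~\ref{prop:main}, $I$ exists and
\begin{equation}\label{eq:Gamma}
|\sqrt{J_n}-\sqrt I|\le e^{C\Delta}\lambda^{2d-n}\sqrt\Gamma .
\end{equation}
To compare $\Gamma$ with $I$, we condition on a long past, as in \citet{Douc}. For $-N\le t\le n$, let $h_t=\partial\log\bar p_\theta(Y_t|Y_{-N}^{t-1})$, so that $\|h_t\|_2^2=J_{t+N+1}$. The score of a marginal is the conditional expectation of the full score. Hence
\begin{equation}\label{eq:split}
\partial\log\bar p_\theta(Y_n|Y_1^{n-1})
=\E[h_n|Y_1^n]+\sum_{t=-N}^{n-1}\bigl(\E[h_t|Y_1^n]-\E[h_t|Y_1^{n-1}]\bigr).
\end{equation}
The densities in \eqref{eq:forget} are bounded below by $1/\kappa$, so for $t\le0\le j$,
\[
\Bigl|\frac{\bar p(Y_n|Y_{-N}^{n-1})}{\bar p(Y_n|Y_1^{n-1})}-1\Bigr|\le C\rho^n,
\qquad
\Bigl|\frac{\bar p(Y_1^j|Y_{-N}^t)}{\bar p(Y_1^j)}-1\Bigr|\le C\rho^{-t}.
\]
By Bayes' formula, the first ratio is the density of the law of $Y_{-N}^{n-1}$ given $Y_1^n$ with respect to its law given $Y_1^{n-1}$. So the $t$-th summand in \eqref{eq:split} has $L^2$ norm at most $C\rho^n\|h_t\|_2$. For $t\le0$, the second bound and $\E h_t=0$ show that this norm is also at most $C\rho^{-t}\|h_t\|_2$. Therefore
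\[
\sqrt{J_n}\le\sqrt{J_{n+N+1}}+C\sum_{t=-N}^{n-1}\rho^{\max(n,-t)}\sqrt{J_{t+N+1}} .
\]
As $N\to\infty$, dominated convergence gives $\sqrt{J_n}\le(1+Cn\rho^n)\sqrt I$. This proves the upper bound in \eqref{eq:J}, and shows that $\Gamma\le CI$. The lower bound now follows from \eqref{eq:Gamma}.

For general $\Y$, choose increasing finite partitions that generate the $\sigma$-field of the functions $g(\cdot|x)$ and $\partial g_\theta(\cdot|x)$, $x\in\X$. Recording only the cell of the $j$-th partition gives a model with a finite alphabet that satisfies (A1)--(A2). Its value of $\chi$ is no larger, by convexity of $(a,b)\mapsto a^2/b$. Its scores are conditional expectations of the original ones, and converge to them in $L^2$ as $j\to\infty$. Thus its informations satisfy $J_n^{(j)}\to J_n$. The limits $I^{(j)}$ are bounded, by \eqref{eq:J} for one $n>n_0$. Along a subsequence they converge to some $I'$, and \eqref{eq:J} holds for $J_n$ and $I'$. Letting $n\to\infty$ shows that $J_n\to I'$.
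\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We build a model in which the parameter is visible only through a path that runs twice through $d-2$ hidden directions. Loops of weight of order $d^{-1/2}$ lengthen this path. A bounded kernel has bounded trace, so the loops must have both signs, and we use the second letter to keep them from cancelling.

\smallskip
\emph{The model.} Let $N=d-3$ and $\X=\X_+\cup\X_-$, where $\X_+=\{1,\dots,N\}$ and $\X_-$ has three points. Let $\mu$ spread mass $1/2$ uniformly over each part, and let $\psi=\pm1$ on $\X_\pm$. The Hartley matrix \citep{Bracewell}
\[
H_{jk}=\cos\frac{2\pi jk}{N+1}+\sin\frac{2\pi jk}{N+1},\qquad 0\le j,k\le N,
\]
is symmetric, satisfies $H^2=(N+1)\mathrm{Id}$, and has only ones in row $0$. It therefore preserves $\{v:v_0=0,\ \sum_jv_j=0\}$. Delete row and column $0$, multiply on both sides by the orthogonal projection onto zero-sum vectors, and call the result $\tilde H$. Its entries are at most $4\sqrt2<6$ in absolute value. On zero-sum vectors it has eigenvalues $\pm\sqrt{N+1}$, with multiplicities $n_\pm$ that add up to $N-1$. The trace gives $|n_+-n_-|\le6\sqrt N$, so $n_\pm\ge1$ for large $d$. We extend $\tilde H$ by zero to $\X\times\X$.

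Put $D=d-2$. Choose centred functions $e_1,\dots,e_D$, orthonormal in $L^2(\mu)$, in the following order: $n_+$ eigenvectors with positive eigenvalue, one function supported on $\X_-$, then $n_-$ eigenvectors with negative eigenvalue, and a second function supported on $\X_-$. Then $\psi e_i=s_ie_i$ with $s_i=\pm1$. Let $7a=(\kappa-1)/(\kappa+1)$ and $\gamma=a\sqrt{N+1}/(2N)$. We have
\[
a\tilde H(x,x')=\sum_i\gamma_ie_i(x)e_i(x'),
\]
where $\gamma_i$ equals $\gamma,0,-\gamma,0$ on the four successive groups. Define
\begin{align*}
q_\theta(x,x')&=1+a\tilde H(x,x')+\theta\,e_D(x)e_1(x')\\
&\quad+\epsilon\Bigl(\psi(x)e_1(x')+\sum_{i<D}e_i(x)e_{i+1}(x')+e_D(x)\psi(x')\Bigr),\\
g(y|x)&=\tfrac12\bigl(1+(1-\epsilon)y\psi(x)\bigr),
\end{align*}
and $\theta^*=0$. The kernel integrates to one in each variable, so $\pi_\theta=1$. For small $\epsilon>0$ and $|\theta|$, its values lie in $[1-7a,1+7a]$, which gives (A1). The smoothness and integrability assumptions, ours and those of \citet{Douc}, hold because $\X$ and $\Y$ are finite and $q_\theta$ and $g$ are positive and smooth. We check identifiability at the end.

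\smallskip
\emph{The score.} View each rank-one term $f(x)f'(x')$ of $q_\theta$ as a weighted arrow $f\to f'$. Then $2^n\bar p_\theta(y_1^n)$ is a sum over sequences of $n-1$ arrows. Each sequence contributes the product of its weights and of the factors
\[
\av{f'_tf_t\,(1+(1-\epsilon)y_t\psi)},\qquad 1\le t\le n.
\]
Here $f'_t$ is the head of the arrow entering time $t$, $f_t$ is the tail of the arrow leaving it, and $f'_1=f_n=1$. The factor equals
\begin{itemize}
\item $1$ for the pairs $(1,1)$ and $(\psi,\psi)$,
\item $(1-\epsilon)y_t$ for $(1,\psi)$ and $(\psi,1)$,
\item $1+(1-\epsilon)y_ts_i$ for $(e_i,e_i)$,
\end{itemize}
and it vanishes for all other pairs. So a contributing sequence consists of arrows $1\to1$ and of excursions $\psi\to e_1\to\dots\to e_D\to\psi$, possibly with loops and with returns $e_D\to e_1$.

Fix $d$ and $n$, and let $\epsilon\to0$. Then $\bar p(y_1^n)\to2^{-n}$. A term linear in $\theta$ contains an excursion that runs twice through $e_1,\dots,e_D$, and so has $2D$ arrows of weight $\epsilon$. Terms with a further excursion are $o(\epsilon^{2D})$. In the limit, the letters strictly inside the double excursion must form a word
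\[
w=(+)^{n_1+k_1}(-)\,(+)^{n_2+k_2}(-)\,(+)^{n_3+k_3}(-)\,(+)^{n_4+k_4}(-),
\]
where $(n_1,n_2,n_3,n_4)=(n_+,n_-,n_+,n_-)$ and $k_j\ge0$ counts the loops in the $j$-th run. The word determines the $k_j$. Its length is $2D+k$, with $k=\sum_jk_j$. Counting the placements of the loops, we get
\[
\epsilon^{-2D}\,\partial\log\bar p_\theta(y_1^n)\ \longrightarrow\sum_{1\le s<t\le n}y_sy_tF(y_{s+1}^{t-1}),
\]
where $F$ vanishes except on these words, and
\[
F(w)=(-1)^{k_2+k_4}\,2^{2D+k}\gamma^k\prod_{j=1}^4\binom{n_j+k_j-1}{k_j}.
\]
Under the uniform law the summands are orthogonal, because one of two distinct intervals has an endpoint outside the other. Consequently
\begin{equation}\label{eq:limit}
\frac{I_n}{(2\epsilon^2)^{2D}}\ \longrightarrow\ \sum_{k\ge0}(n-2d+3-k)_+\,\alpha_k,
\end{equation}
where
\[
\alpha_k=(2\gamma^2)^k\sum_{k_1+\dots+k_4=k}\ \prod_{j=1}^4\binom{n_j+k_j-1}{k_j}^2 .
\]

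\emph{The estimate.} Let $\beta_k=(\sqrt2\gamma)^k\binom{2N-3+k}{k}$. Since $\sum_jn_j=2N-2$, the Vandermonde identity and the Cauchy--Schwarz inequality give
\[
(k+1)^{-3}\beta_k^2\le\alpha_k\le\beta_k^2 .
\]
Let $r=\lfloor\gamma(N-1)/2\rfloor$, so that $r\sim a\sqrt d/4$. For $1\le k\le2r$ we have $\beta_k/\beta_{k-1}\ge\gamma(2N-2)/k\ge2$. Hence $\alpha_k\le4^{-r}(2r+1)^3\alpha_{2r}$ for $k\le r$. By the upper bound in \eqref{eq:J}, $I\ge cJ_{2d-2+2r}$. By \eqref{eq:limit}, $J_{2d-2+2r}/(2\epsilon^2)^{2D}$ tends to $\sum_{k\le2r}\alpha_k\ge\alpha_{2r}$. Thus
\[
\limsup_{\epsilon\to0}\frac{I_{2d-2+r}}{I}\le C(2r+1)^54^{-r}.
\]
Since $I_n$ increases with $n$, the announced bound follows for large $d$ and small $\epsilon$. Also $I_{2d-2}>0$, since $\alpha_0=1$. In particular, the probability of some word has a nonzero derivative at $0$. The model is therefore identifiable on a small compact interval $\Theta$ around $0$.
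\end{proof}

\section{Proof of Proposition \ref{prop:main}}

We take $\theta^*=0$ and counting measure for $\nu$. A dot denotes the derivative at $0$. Since $g_\theta\ge0$, we have $\dot g=0$ wherever $g=0$. Letters with $\bar g(y)=0$ therefore contribute neither to probabilities nor to their derivatives, and we ignore them.

Rescaling $\theta$ multiplies all the $J_n$ by the same factor. As $\X$ and $\Y$ are finite, we may thus assume that
\[
|\dot q|\le\delta q,\qquad|\dot g|\le\delta g,\qquad|\dot\pi|\le\delta\pi,
\]
with $\delta\le1/d$ as small as we wish. Its value is fixed in Lemma~\ref{lem:contract}. We write $\E_n$ for the conditional expectation given $Y_0^n$, and call a sequence $(v_n)_{n\ge0}$ adapted if $v_n$ is a function of $Y_0^n$.

\medskip
\noindent\textbf{The linearised filter.} For $\eta:\X\to\R$, let $\eta M_y(x')=\av{\eta\,g(y|\cdot)\,q(\cdot,x')}$. For a word $w=y_1\cdots y_k$, let $M_w=M_{y_1}\cdots M_{y_k}$ and $|w|=k$. For a probability density $\phi$ with values in $[\sigma_-,\sigma_+]$, put
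\[
p^\phi(w)=\av{\phi M_w},\qquad
\phi^w=\frac{\phi M_w}{p^\phi(w)},\qquad
L^\phi_w\eta=\frac{\eta M_w-\av{\eta M_w}\phi^w}{p^\phi(w)} .
\]
The map $L_w^\phi$ is the differential of $\phi\mapsto\phi^w$, so $L^\phi_{uw}=L^{\phi^u}_wL^\phi_u$. Applying \eqref{eq:forget} to the positive and negative parts of $\eta$ gives
\[
\|L_w^\phi\eta\|_\infty\le C\rho^{|w|}\,\frac{\av{|\eta|M_w}}{p^\phi(w)} .
\]
The last ratio is the conditional expectation of $(|\eta|/\phi)(X_1)$ given the word $w$, when $X_1$ has density $\phi$. Hence
\begin{equation}\label{eq:L}
\|L_w^\phi\eta\|_\infty\le C\rho^{|w|}\|\eta\|_\infty,
\qquad
\sum_{|w|=l}p^\phi(w)\|L_w^\phi\eta\|_\infty^2\le C\rho^{2l}\av{\eta^2}.
\end{equation}

Let $\phi_n$ be the density of $X_{n+1}$ given $Y_0^n$, and $\phi_{-1}=\pi$. All these objects depend on $\theta$, and $|\dot M_y|\le2\delta M_y$ entrywise. Differentiating the filter recursion gives $\|\dot\phi_{n+1}-L^{\phi_n}_{Y_{n+1}}\dot\phi_n\|_\infty\le C\delta$. By \eqref{eq:L}, $\|\dot\phi_n\|_\infty\le C\delta$ for all $n$. The conditional scores are therefore uniformly bounded, and $\Gamma<\infty$.

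Consider the space of dimension $2d-2$
\[
V=\{v=(\eta,\zeta)\in\R^\X\times\R^\X:\av\eta=\av\zeta=0\}.
\]
On $\R^\X\times\R^\X$ we use the supremum norm and the Euclidean norm
\[
\|v\|^2=\sum_x\bigl(\eta(x)^2+\zeta(x)^2\bigr)\bigl(\mu(x)+1/d\bigr),
\]
whose inner product is written $v\cdot v'$. They satisfy $\|v\|/2\le\|v\|_\infty\le\sqrt d\,\|v\|$. With $L=L^{\phi_n}_u$ and $u=Y_{n+1}^{n+l}$, define $A_n^l:V\to V$ by
\[
A_n^l(\eta,\zeta)=(L\eta,\ L\zeta+\dot L\eta).
\]
The derivative $\dot L$ includes the dependence of $\phi_n$ on $\theta$. Thus $A_n^lv$ consists of the value and the derivative at $0$ of $\theta\mapsto L(\eta+\theta\zeta)$, and $A_n^{l+k}=A_{n+l}^kA_n^l$. The bounds on $\dot M_y$ and $\dot\phi_n$ give
\begin{equation}\label{eq:Ldot}
\|\dot L\eta\|_\infty\le Cl\delta\|\eta\|_\infty .
\end{equation}
The effect of the observation $Y_0$ is carried by the adapted sequence
\[
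\xi_0=(\pi-\phi_0,\ \dot\pi-\dot\phi_0),\qquad \xi_n=A_0^n\xi_0 .
\]

\noindent\textbf{Technical bounds.} The first lemma says that these maps contract, and that on average they send little into most directions.

\begin{lemma}\label{lem:contract}
There is an integer $m\ge2$, depending only on $\kappa$, such that $\lambda=2^{1/m}$ satisfies $\rho\le\lambda^{-2}$ and, for small enough $\delta$, the following hold for all $n\ge0$ and $v\in V$.
\begin{itemize}
\item[(i)] $\|\xi_n\|\le C\lambda^{-n}$, \ $\E_n\|A_n^mv\|^2\le\|v\|^2/16$, \ and \ $\E_n\|A_n^1v\|_\infty^2\le C\|v\|^2$.
\item[(ii)] For every orthonormal basis $(e_i)$ of $V$, there are deterministic $a_i,b_i\ge0$, independent of $n$ and $v$, such that $\sum_ia_i\le C\chi$, $\sum_ib_i\le C$ and
\[
\E_n(A_n^1v\cdot e_i)^2\le\min\bigl(a_i\|v\|^2,\ b_i\|v\|_\infty^2\bigr),
\qquad
\E_n(A_n^2v\cdot e_i)^2\le Cb_i\|v\|^2 .
\]
\end{itemize}
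\end{lemma}

\begin{proof}
By \eqref{eq:L} and \eqref{eq:Ldot},
\[
\|A_n^lv\|_\infty\le C(\rho^l+l\delta)\|v\|_\infty,
\qquad
\bigl(\E_n\|A_n^lv\|_\infty^2\bigr)^{1/2}\le C(\rho^l+l\delta\sqrt d)\|v\| .
\]
Choose $m$, and then $\delta$, so that $\rho^m\le1/4$ and both coefficients are at most $1/8$ for $l=m$. Since $\|\xi_0\|_\infty\le C$, this gives (i).

For (ii), put $k_i(x)=|(q(x,\cdot),0)\cdot e_i|+|(0,q(x,\cdot))\cdot e_i|$. Bessel's inequality gives $\sum_ik_i(x)^2\le C$. Let $r_y=g(y|\cdot)/\bar g(y)$ and $k_{i,y}=k_i+\av{r_yk_i}$. As $\av{r_y}=1$, we also have $\sum_ik_{i,y}(x)^2\le C$ for all $x$ and $y$. The conditional probability $p^{\phi_n}(y)$ lies between $\bar g(y)/\kappa$ and $\kappa\bar g(y)$. On $\{Y_{n+1}=y\}$, the definition of $L$ and \eqref{eq:Ldot} therefore give
\[
|A_n^1v\cdot e_i|\le C\av{(|\eta|+|\zeta|)\,r_yk_{i,y}}+C\delta\|v\|_\infty .
\]
By the Cauchy--Schwarz inequality and $\delta\le1/d$, the first claim holds with
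\[
a_i=\frac Cd+C\sum_y\bar g(y)\av{r_y^2k_{i,y}^2},
\qquad
b_i=\frac Cd+C\sum_y\bar g(y)\av{r_yk_{i,y}^2}.
\]
The sums are as stated, because $\sum_y\bar g(y)\av{r_y^2}=\chi$. Finally, $\E_n(A_n^2v\cdot e_i)^2\le b_i\E_n\|A_n^1v\|_\infty^2\le Cb_i\|v\|^2$.
\end{proof}

We next measure how visible a vector $v=(\eta,\zeta)$ is in future observations. Let $\ell_v(w)=\av{\zeta M_w+\eta\dot M_w}$, which is the derivative of $\av{(\eta+\theta\zeta)M_w}$. Define the Euclidean seminorms
\[
|v|_n^2=\sum_{k\ge1}e^{-k/d}\sum_{|w|=k}\frac{\ell_v(w)^2}{p^{\phi_n}(w)} .
\]
They are finite, since $|\ell_v(w)|\le C|w|\,\|v\|_\infty\,p^{\phi_n}(w)$. Let $|v|$ be the deterministic seminorm obtained with $\pi$ in place of $\phi_n$. Then
\begin{equation}\label{eq:compare}
\kappa^{-1/2}|v|\le|v|_n\le\kappa^{1/2}|v| .
\end{equation}
For a sequence $(Z_n)_{n\ge0}$ of real random variables, put
\[
\N{Z_n}=\sup_{n\ge0}\lambda^n\|Z_n\|_2 .
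\]
Finally, let $B=d^2\sqrt\Gamma$. The next lemma shows that the seminorms barely grow, up to an error controlled by the information itself.

\begin{lemma}\label{lem:semi}
Let $(v_n)$ be adapted, with $\|v_n\|\le b\sqrt d\,\lambda^{-n}$ for a deterministic $b$. Then, for $1\le l\le m$,
\[
\N{|A_n^lv_n|_{n+l}}\le e^{l/(2d)}\N{|v_n|_n}+CbB .
\]
Moreover, $\E|\xi_n|_n^2\le CB^2$ for $0\le n\le m$.
\end{lemma}

\begin{proof}
Condition on $Y_0^n$, and write $v_n=(\eta,\zeta)$, $p=p^{\phi_n}$ and $u=Y_{n+1}^{n+l}$. For $\eta_\theta=\eta+\theta\zeta$,
\[
\av{(L_u^{\phi_n}\eta_\theta)M_w}=\frac{\av{\eta_\theta M_{uw}}-\av{\eta_\theta M_u}\,p(w|u)}{p(u)} .
\]
Differentiate and divide by $p(w|u)$. With $Z(w)=\ell_{v_n}(w)/p(w)$, $R(w)=\av{\eta M_w}/p(w)$ and $S=\dot p/p$, we obtain
\begin{equation}\label{eq:mart}
\frac{\ell_{A_n^lv_n}(w)}{p(w|u)}
=\bigl(Z(uw)-Z(u)\bigr)-R(u)S(w|u)-\bigl(R(uw)-R(u)\bigr)S(u).
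\end{equation}
The quantity $\E|A_n^lv_n|_{n+l}^2$ is the sum over $k$ of $e^{-k/d}$ times the second moment of \eqref{eq:mart} at $w=Y_{n+l+1}^{n+l+k}$. We use Minkowski's inequality for this weighted $L^2$ norm.

Since $\sum_y\ell_v(wy)=\ell_v(w)$, the process $Z(Y_{n+1}^{n+j})$, $j\ge0$, is a martingale. Hence $\E_n(Z(uw)-Z(u))^2\le\E_nZ(uw)^2$. The first term of \eqref{eq:mart} thus has squared norm at most $e^{l/d}\E|v_n|_n^2$.

For the other terms, $|R|\le\kappa\|\eta\|_\infty\le\kappa bd\lambda^{-n}$. Also $\E S(u)^2\le l\Gamma$ and $\E S(w|u)^2\le k\Gamma$, because these are sums of orthogonal conditional scores. As $\sum_k(k+l)e^{-k/d}\le Cd^2$, these terms have norm at most $CbB\lambda^{-n}$. This proves the first claim.

Finally, $\ell_{\xi_0}(w)$ is the derivative of $\bar p_\theta(w)-\bar p_\theta(w|Y_0)$, and $\bar p(w)\le\kappa\bar p(w|Y_0)$. Hence $\E|\xi_0|_0^2\le C\sum_ke^{-k/d}k\Gamma\le CB^2$. Apply the first claim to the sequence $(\xi_0,0,0,\dots)$ to conclude.
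\end{proof}

\noindent\textbf{A flag of subspaces.} Choose an orthonormal basis $(e_i)$ of $V$ in which
\[
|v|^2=\sum_i\tau_i^2(v\cdot e_i)^2,\qquad \tau_i\ge0 .
\]
For $z>0$, let $F_z$ be the span of the $e_i$ with $\tau_i\ge z$. Let $\Pi_z$ be the orthogonal projection onto $F_z$, and $P_z=\mathrm{Id}-\Pi_z$. Write $\dist_n$ for the distance in the seminorm $|\cdot|_n$. By \eqref{eq:compare},
\begin{equation}\label{eq:flag}
z\|\Pi_zv\|\le|v|,\qquad|P_zv|\le z\|v\|,\qquad|P_zv|\le\sqrt\kappa\,\dist_n(v,F_z).
\end{equation}
Define
\[
U(z)=\N{\dist_n(\xi_n,F_z)}+dB .
\]
This is finite by Lemma~\ref{lem:contract}(i). It equals $dB$ for small $z$, and it is at least $\N{|\xi_n|_n}$ for large $z$. It changes only when $z$ crosses some $\tau_i$.

\begin{lemma}\label{lem:step}
Fix $z>0$, and let $f_n$ be the orthogonal projection of $\xi_n$ onto $F_z$ for the seminorm $|\cdot|_n$. Then:
\begin{itemize}
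\item[(i)] $z\N{\|\Pi_z\xi_n\|}\le CU(z)$;
\item[(ii)] $\|f_n\|\le C\lambda^{-n}$, \ $\N{|f_n-\Pi_z\xi_n|}\le CU(z)$, \ and \ $z\N{\|f_n\|}\le CU(z)$;
\item[(iii)] for $z'>z$ and $l\in\{1,2\}$,
\[
U(z')\le\lambda^l(1+C/d)\,U(z)+C\N{|P_{z'}A_n^lf_n|}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $T$ be the left side of (i), which is finite. By \eqref{eq:flag},
\[
z\|\Pi_z\xi_{n+m}\|\le z\|A_n^m\Pi_z\xi_n\|+|A_n^mP_z\xi_n| .
\]
Take $L^2$ norms and multiply by $\lambda^{n+m}=2\lambda^n$. The first term is at most $T/2$, by Lemma~\ref{lem:contract}(i). The second is at most $CU(z)$, by Lemma~\ref{lem:semi}, \eqref{eq:compare} and \eqref{eq:flag}. For $n<m$, we have $z\|\Pi_z\xi_n\|\le|\xi_n|$, whose $L^2$ norm is at most $CB$. Thus $T\le T/2+CU(z)$, which proves (i).

The vector $f_n$ is well defined, since $|\cdot|_n$ is a norm on $F_z$. The difference $f_n-\Pi_z\xi_n$ is the $|\cdot|_n$-projection of $P_z\xi_n$ onto $F_z$. Hence
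\[
z\|f_n-\Pi_z\xi_n\|\le|f_n-\Pi_z\xi_n|\le\kappa|P_z\xi_n|
\le C\min\bigl(z\|\xi_n\|,\ \dist_n(\xi_n,F_z)\bigr).
\]
Together with (i), this gives (ii).

For (iii), write
\[
\dist_{n+l}(\xi_{n+l},F_{z'})\le|A_n^l(\xi_n-f_n)|_{n+l}+\sqrt\kappa\,|P_{z'}A_n^lf_n| .
\]
Apply Lemma~\ref{lem:semi} to $v_n=\xi_n-f_n$. Here $|v_n|_n=\dist_n(\xi_n,F_z)$ exactly, so no factor $\kappa$ enters the main term. The error term of that lemma and the first $l$ indices contribute at most $CB\le CU(z)/d$.
\end{proof}

\begin{lemma}\label{lem:total}
We have $\N{|\xi_n|_n}\le\lambda^{2d}e^{C\Delta}\sqrt\Gamma$.
\end{lemma}

\begin{proof}
Call an interval $[z,2z)$, with $z\in2^{\mathbb Z}$, a \emph{band} if it contains some $\tau_i$. Say that an interval $[z,z')$ is crossed in $l$ steps with error $\epsilon$ if
\[
\N{|P_{z'}A_n^lf_n|}\le C\epsilon\,U(z),
\]
where $f_n$ is as in Lemma~\ref{lem:step}. In that case $U(z')\le\lambda^l\exp(C/d+C\epsilon)U(z)$. Suppose that the bands are covered by disjoint intervals, crossed in at most $2d$ steps in all, with errors adding up to $\mathcal E$. Multiplying these inequalities gives
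\[
\N{|\xi_n|_n}\le\lambda^{2d}e^{C+C\mathcal E}\,d^3\sqrt\Gamma .
\]
Since $\Delta\ge\sqrt d$, it suffices to find one such covering with $\mathcal E\le C\sqrt{\chi d}$ and another with $\mathcal E\le Cd^{9/10}$.

\smallskip
\emph{First covering.} By Lemmas~\ref{lem:contract}(ii) and \ref{lem:step}(ii), the band $[z,2z)$ is crossed in one step with error $\epsilon_z$, where
\[
\epsilon_z^2=\sum_{i:\,\tau_i<2z}(\tau_i/z)^2a_i .
\]
Summing a geometric series for each $i$ gives $\sum_z\epsilon_z^2\le C\sum_ia_i\le C\chi$. There are at most $2d-2$ bands, so $\mathcal E\le C\sqrt{\chi d}$.

\smallskip
\emph{Second covering.} Put $K=d^{1/10}$. We may assume $K^2\ge2$, since otherwise $d<32$ and the first covering suffices. Split the ordered list of bands into maximal runs in which consecutive left endpoints have ratio less than $K^2$. Call a band \emph{isolated} if it forms a run by itself and contains $\tau_i$ for a single index $i$. Divide each run of at least two bands into groups of two or three consecutive bands. Each remaining band that is not isolated forms a group by itself.

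Each group contains $\tau_i$ for at least two indices, and spans an interval $[z,z')$ with $z'\le2K^4z$. By the last bound of Lemma~\ref{lem:contract}(ii), it is crossed in two steps with error
\[
K^4\Bigl(\sum_{i:\,\tau_i<z'}(\tau_i/z')^2b_i\Bigr)^{1/2}.
\]
The endpoints $z'$ are distinct powers of two. As above, these errors add up to at most $CK^4\sqrt d=Cd^{9/10}$.

We claim that an isolated band $[z,2z)$ containing $\tau_i$ is crossed in one step with error $K\sqrt{b_i}+1/K$. These errors add up to at most $C(K\sqrt d+d/K)\le Cd^{9/10}$, and the total number of steps is at most $\dim V$. So the claim finishes the proof.

Write $A=A_n^1$ and $P=P_{2z}$. For $v\in V$, put $v^+=\Pi_{2z}v$ and $v^-=P_zv$, so that $v=v^++(v\cdot e_i)e_i+v^-$. Isolation gives
\begin{equation}\label{eq:iso}
F_{2z}=F_{K^2z},\qquad z\|v^+\|\le|v|/K^2,\qquad|v^-|\le2z\|v\|/K^2 .
\end{equation}
By \eqref{eq:flag} and Lemma~\ref{lem:contract}(i),
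\begin{equation}\label{eq:crude}
\E_n|PAv|^2\le Cz^2\|v\|^2 .
\end{equation}
Parts (ii) and (iii) of Lemma~\ref{lem:step} then give $U(K^2z)=U(2z)\le CU(z)$. Now $f_n^+=\xi_n^++(f_n-\Pi_z\xi_n)^+$. Using Lemma~\ref{lem:step}(i) at $K^2z$ for the first term, and \eqref{eq:iso} with Lemma~\ref{lem:step}(ii) for the second, we get
\[
z\N{\|f_n^+\|}\le CU(z)/K^2 .
\]
Write $f_n=f_n^++t_ne_i$, where $|t_n|\le C\lambda^{-n}$ and $z\N{t_n}\le CU(z)$. By \eqref{eq:crude}, it remains to show that
\begin{equation}\label{eq:goal}
\N{|PA(t_ne_i)|}\le C\bigl(K\sqrt{b_i}+1/K\bigr)U(z).
\end{equation}

Suppose first that some $v\in V$ satisfies $v\cdot e_i=1$ and $\|v\|_\infty+|v|/z\le K$. We use $e_i=v-v^+-v^-$. By Lemma~\ref{lem:contract}(ii) and isolation, $\E_n|PAv|^2\le Cz^2K^2(b_i+K^{-4})$. By \eqref{eq:iso} and \eqref{eq:crude}, $\E_n|PAv^+|^2\le Cz^2/K^2$. Finally, $\|t_nv^-\|\le CK\lambda^{-n}$ with $K\le\sqrt d$, and $|v^-|\le Cz/K$. So Lemma~\ref{lem:semi} and \eqref{eq:compare} give
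\[
\N{|PA(t_nv^-)|}\le Cz\N{t_n}/K+CB\le CU(z)/K .
\]
These three bounds prove \eqref{eq:goal}.

If there is no such $v$, homogeneity gives $|v\cdot e_i|\le(\|v\|_\infty+|v|/z)/K$ for every $v\in V$. With \eqref{eq:iso}, this yields
\[
|Pv|\le2z|v\cdot e_i|+|v^-|\le C\bigl(z\|v\|_\infty+|v|\bigr)/K .
\]
Apply this to $v=A(t_ne_i)$. Lemma~\ref{lem:contract}(i) gives $z\N{\|A(t_ne_i)\|_\infty}\le CU(z)$, and Lemma~\ref{lem:semi} gives $\N{|A(t_ne_i)|}\le CU(z)$. So \eqref{eq:goal} holds in this case too.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:main}.} We have already seen that $\Gamma<\infty$. For $n\ge0$, consider the following functions of $\theta$:
\[
p_0=\bar p_\theta(Y_{n+1}|Y_0^n),\qquad
p_1=\bar p_\theta(Y_{n+1}|Y_1^n),\qquad
R=\frac{\bar p_\theta(Y_1^n)}{\bar p_\theta(Y_1^n|Y_0)} .
\]
The scores $h_j=\dot p_j/p_j$ satisfy $\|h_0\|_2^2=J_{n+2}$ and $\|h_1\|_2^2=J_{n+1}$. With $u=Y_1^n$, the vector $\xi_n$ consists of the value and the derivative of
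\[
L_u^{\phi_0}(\pi-\phi_0)=R\,(\pi^u-\phi_n).
\]
Hence $\ell_{\xi_n}(Y_{n+1})$ is the derivative of $R\,(p_1-p_0)$, that is,
\[
\frac{\ell_{\xi_n}(Y_{n+1})}{R\,p_0}
=h_1-h_0+\Bigl(\frac{p_1}{p_0}-1\Bigr)\Bigl(h_1+\frac{\dot R}{R}\Bigr).
\]
Since $R\ge1/\kappa$, the left side has second moment at most $C\,\E|\xi_n|_n^2$. By \eqref{eq:forget}, $|p_1/p_0-1|\le C\rho^n$. Also $\|\dot R/R\|_2\le2\sqrt{n\Gamma}$. Therefore
\[
\bigl|\sqrt{J_{n+2}}-\sqrt{J_{n+1}}\bigr|\le\|h_1-h_0\|_2
\le C\lambda^{-n}\N{|\xi_n|_n}+C\rho^n\sqrt{(n+1)\Gamma}.
\]
Lemma~\ref{lem:total} and $\rho\le\lambda^{-2}$ give the result. \qed

\end{document}
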